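# SHARP ERROR BOUNDS FOR THE SMOOTHING OF NONDIFFERENTIABLE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal and Teboulle replace a sublinear function $F$ by $\varepsilon g(\cdot/\varepsilon)$, where $g\ge F$ is convex with recession function $F$. Their argument bounds the error of a $\delta$-minimizer of the smoothed problem by $\varepsilon g(0)+\delta$. For finite $F$ and convex data, we obtain the bound $\varepsilon g(0)/(1+\rho)+\delta/(1-\rho)$ for any chosen $\rho\in[0,1)$. This uses an explicit change of $g$ which does not increase the Lipschitz constant of its gradient in any norm. We also determine how much any choice of $g$ can gain. At equal smoothness, the best constant in a bound of this form lies between $\max_{j\ge1}(1-\rho^j)^2/(j(1-\rho))$ and $1/(1+\rho)$ times the best uniform approximation constant. Both factors are sharp for every $\rho$, over all $F$ and all norms. For exact minimizers the sharp factors are $0.40726\ldots$ and $1/2$.

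## 1. INTRODUCTION

This paper concerns the price paid for solving a smoothed problem in place of a nondifferentiable one. The basic estimate is [4, Theorem 3.2]: if $F$ is the recession function of $g$ and $g\ge F$, then a minimizer of the smoothed problem is $\varepsilon g(0)$-optimal for the original one. Its proof uses only the uniform distance between the two objectives. Uniform distance also underlies the analyses of Nesterov [9], Beck and Teboulle [3], and Adly, Maulén and Vilches [1].

Samakhoana and Grimmer studied the limit of this approach, namely the least oscillation $K_0$ of $g-F$ over convex $g$ with 1-Lipschitz gradient. They found $K_0$ for every $F$ in the Euclidean norm [13]. For the maximum of $m$ numbers in the $\ell_\infty$-norm, they proved $K_0\ge(0.8145-o(1))\log m$ [14].

We show that, for convex problems, uniform distance is not the quantity that governs the error. Let $G$ and $G_\varepsilon$ be the original and the smoothed objective. We consider all a priori inequalities of the form

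$$G(x)-\inf G\ \le\ \varepsilon\kappa+\frac{G_\varepsilon(x)-\inf G_\varepsilon}{1-\rho},$$

where $0\le\rho\le1$, and $\rho=1$ refers to exact minimizers of $G_\varepsilon$. Let $K_\rho$ be the infimum of the constants $\kappa$ which some $g$ with 1-Lipschitz gradient achieves on all convex problems, as defined in Section 2. Our main result is that, for every finite sublinear $F$ and every norm,

$$\theta(\rho)\,K_0\ \le\ K_\rho\ \le\ \frac{K_0}{1+\rho},\tag{1.1}$$

where

$$\theta(\rho)=\max_{j=1,2,\dots}\frac{(1-\rho^j)^2}{j(1-\rho)}\quad(\rho<1),\qquad \theta(1)=\max_{0<r<1}\frac{(1-r)^2}{\log(1/r)}=0.40726\ldots$$

Neither factor can be improved, for any $\rho$. Thus, on convex problems, even the optimal uniform bound $\varepsilon K_0+\delta$ can be strictly improved at every tolerance $\delta<\varepsilon K_0$.

Section 2 constructs the new smoothing functions. Section 3 finds the exact error constant of any given $g$ and derives the improved bound. Section 4 uses conjugate duality to prove (1.1). It then shows that Euclidean norms attain the upper factor, and that a family of functions indexed by binary trees approaches the lower one.

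Our terminology is that of [12]. We write $g^*$ for the conjugate of $g$, $g0^+$ for its recession function, $\operatorname{dom}$ for the effective domain and $\operatorname{ri}$ for the relative interior.

## 2. THE SMOOTHING METHOD

Let $C\subset\mathbb R^m$ be nonempty, compact and convex, and let $F(z)=\max_{y\in C}\langle y,z\rangle$. Given real functions $f_0$ and $f=(f_1,\dots,f_m)$ on $\mathbb R^n$, the problem of interest is

$$\text{(P)}\qquad \inf_{x\in\mathbb R^n}\ \{G(x):=f_0(x)+F(f(x))\}.$$

We call (P) *convex* if $\ell(x,y):=f_0(x)+\langle y,f(x)\rangle$ is convex in $x$ for each $y\in C$. When $f_0$ is convex, this holds if $f$ is affine. It also holds if all the $f_i$ are convex and $C\subset\mathbb R^m_+$.

A *kernel* is a differentiable convex function $g:\mathbb R^m\to\mathbb R$ with $g0^+=F$. By [12, Theorem 13.3], the last condition means that the closure of $\operatorname{dom}g^*$ is $C$. In particular $\nabla g(z)\in C$ and $g(z)\le g(0)+F(z)$. For $\varepsilon>0$ the smoothed problem is

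$$(\mathrm P_\varepsilon)\qquad \inf_{x\in\mathbb R^n}\ \{G_\varepsilon(x):=f_0(x)+\varepsilon g(f(x)/\varepsilon)\}.$$

A *$\delta$-minimizer* is a point $x$ with $G_\varepsilon(x)\le\inf G_\varepsilon+\delta$. The term $f_0$ fits the framework of [4] through the kernel $z_0+g(z)$. Our sharpness statements for convex problems use a linear $f_0$. The hypothesis of [4, Theorem 3.2] is

$$\text{(A)}\qquad g\ge F,$$

and we assume it only where stated.

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. Let $L(g)$ be the least $L\in[0,\infty]$ such that $\|\nabla g(z)-\nabla g(z')\|_*\le L\|z-z'\|$ for all $z,z'$. We shall use the radial slopes

$$D_\rho g(z)=\frac{g(z)-g(\rho z)}{1-\rho}\quad(0\le\rho<1),\qquad D_1g(z)=\langle\nabla g(z),z\rangle .$$

By convexity, $D_\rho g(z)$ is nondecreasing in $\rho$. It tends to $D_1g(z)$ as $\rho\to1$.

The new kernels superpose copies of $g$ whose smoothing parameters form a geometric progression:

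$$T_\rho g(z)=\frac{1-\rho}{1+\rho}\sum_{j=0}^\infty\big[g\big((1+\rho)\rho^jz\big)-g(0)\big],\qquad 0\le\rho<1 .$$

Thus $T_0g=g-g(0)$. At the other endpoint we put $T_1g(z)=\frac12\int_0^1[g(2sz)-g(0)]\,ds/s$.

**2.1. LEMMA.** *Let $g$ be a kernel and $0\le\rho\le1$. Then $T_\rho g$ is a kernel, $L(T_\rho g)\le L(g)$ in every norm, and*

$$D_\rho(T_\rho g)(z)=\frac{g((1+\rho)z)-g(0)}{1+\rho}.\tag{2.1}$$

*Proof.* Let $\rho<1$. Since $\nabla g$ is bounded, the series converges locally uniformly to a convex function, and

$$\nabla T_\rho g(z)=\sum_{j\ge0}(1-\rho)\rho^j\,\nabla g\big((1+\rho)\rho^jz\big).$$

Hence $L(T_\rho g)\le L(g)\sum_j(1-\rho^2)\rho^{2j}=L(g)$. By dominated convergence,

$$\lim_{\lambda\to\infty}T_\rho g(\lambda z)/\lambda=\sum_j(1-\rho)\rho^jF(z)=F(z).$$

The series for $T_\rho g(z)-T_\rho g(\rho z)$ telescopes, which gives (2.1).

For $\rho=1$ we have $\nabla T_1g(z)=\int_0^1\nabla g(2sz)\,ds$. The first two assertions follow in the same way, using $\int_0^12s\,ds=1$. Identity (2.1) is the fundamental theorem of calculus. □

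At $\rho=1$ the construction averages over a uniformly distributed inverse temperature, and (2.1) is the thermodynamic integration identity (see [6]). We claim no novelty for that device.

**2.2. EXAMPLE.** For $F(z)=\sum_i|z_i|$ the kernel of [4] is $g(z)=\sum_i\sqrt{1+z_i^2}$. It satisfies (A) and $g(0)=m$. In the Euclidean norm, $L(T_\rho g)\le L(g)=1$.

**2.3. EXAMPLE.** For $F(z)=\max_iz_i$ the kernel of [4] is $g(z)=\log\sum_ie^{z_i}$. It satisfies (A) and $g(0)=\log m$. In the $\ell_\infty$-norm, $L(g)\le1$. The same bound therefore holds for

$$T_\rho g(z)=\frac{1-\rho}{1+\rho}\sum_{j\ge0}\log\Big(\frac1m\sum_{i=1}^me^{(1+\rho)\rho^jz_i}\Big),\qquad\rho<1.$$

## 3. ERROR ANALYSIS

For a kernel $g$ and $0\le\rho\le1$, define

$$\kappa_\rho(g)=\sup_z\{F(z)-D_\rho g(z)\}\in[0,\infty].$$

This is nonincreasing in $\rho$. Since $g-F$ is largest at the origin, $\kappa_0(g)=g(0)-\inf(g-F)$ is the oscillation of $g-F$. Under (A) it is at most $g(0)$.

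Throughout, when $\rho=1$ we allow only $\delta=0$, and we read $\delta/(1-\rho)$ as $0$.

**3.1. THEOREM.** *Let $g$ be a kernel, $0\le\rho\le1$ and $\varepsilon>0$. If* (P) *is convex, then every $\delta$-minimizer $x$ of $G_\varepsilon$ satisfies*

$$G(x)-\inf G\le\varepsilon\,\kappa_\rho(g)+\frac{\delta}{1-\rho}.\tag{3.1}$$

*No constant smaller than $\kappa_\rho(g)$ makes (3.1) valid for all convex problems and all $\delta$, even if $n=1$ and $f_0,f$ are linear.*

*Proof.* Let $x,x'\in\mathbb R^n$, $0\le r<1$ and $z=f(x)/\varepsilon$. We have

$$G_\varepsilon=\sup_{y\in\operatorname{dom}g^*}\{\ell(\cdot,y)-\varepsilon g^*(y)\},$$

and $\ell(x',y)\le G(x')$ for $y\in C$. Convexity of $\ell(\cdot,y)$ therefore gives

$$\begin{aligned}G_\varepsilon(rx+(1-r)x')&\le\sup_y\{r\ell(x,y)-\varepsilon g^*(y)\}+(1-r)G(x')\\&=rf_0(x)+\varepsilon g(rz)+(1-r)G(x').\end{aligned}$$

Subtract this from $G_\varepsilon(x)=f_0(x)+\varepsilon g(z)$ and use $f_0(x)=G(x)-\varepsilon F(z)$. The result is

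$$G(x)-G(x')\le\varepsilon\,[F(z)-D_rg(z)]+\frac{G_\varepsilon(x)-G_\varepsilon(rx+(1-r)x')}{1-r}.\tag{3.2}$$

For $\rho<1$, take $r=\rho$. For $\rho=1$, the last term is nonpositive and we let $r\to1$. Since $x'$ is arbitrary, (3.1) follows.

For sharpness, given $z\in\mathbb R^m$ and $p\in C$, consider the problem

$$f(x)=\varepsilon xz,\qquad f_0(x)=-\varepsilon x\langle p,z\rangle,\qquad x\in\mathbb R.\tag{3.3}$$

Here $\inf G=G(0)=0$ and $G(1)=\varepsilon[F(z)-\langle p,z\rangle]$. Choose $p=\nabla g(\rho z)$, so that $G_\varepsilon$ is minimized at $x=\rho$. Then $x=1$ is a $\delta$-minimizer for $\delta=G_\varepsilon(1)-G_\varepsilon(\rho)$, and

$$G(1)-\inf G-\frac\delta{1-\rho}=\varepsilon\,[F(z)-D_\rho g(z)].$$

This includes $\rho=1$. It remains to take the supremum over $z$. □

Combining this with Lemma 2.1 gives the improved bound. The case $\rho=\delta=0$ of (3.4), with $\omega=g(0)$, is the estimate of [4].

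**3.2. THEOREM.** *Let* (P) *be convex, and let $g$ be a kernel with $\kappa_0(g)\le\omega<\infty$; under* (A) *one may take $\omega=g(0)$. For $0\le\rho\le1$, form $G_\varepsilon$ with the kernel $T_\rho g$, which has $L(T_\rho g)\le L(g)$. Then every $\delta$-minimizer $x$ satisfies*

$$0\le G(x)-\inf G\le\frac{\varepsilon\omega}{1+\rho}+\frac{\delta}{1-\rho}.\tag{3.4}$$

*If $0\le\delta<\varepsilon\omega$ and $\rho=(\sqrt{\varepsilon\omega}-\sqrt\delta)/(\sqrt{\varepsilon\omega}+\sqrt\delta)$, the right side equals*

$$\tfrac12\big(\sqrt{\varepsilon\omega}+\sqrt\delta\big)^2=\varepsilon\omega+\delta-\tfrac12\big(\sqrt{\varepsilon\omega}-\sqrt\delta\big)^2.\tag{3.5}$$

*Proof.* By (2.1) and the homogeneity of $F$,

$$\kappa_\rho(T_\rho g)=\frac{\kappa_0(g)}{1+\rho}.\tag{3.6}$$

Now (3.4) follows from Theorem 3.1, and (3.5) follows by substitution. □

**3.3. REMARK.** The proof of (3.1) uses no convexity when $\rho=0$. Without convexity, nothing better than $\kappa_0(g)$ is possible, even for exact minimizers. Indeed, take $f(x)=\varepsilon xz$ and $f_0(x)=-\varepsilon g(xz)$. Then $G_\varepsilon\equiv0$, while $G(1)-G(0)=\varepsilon[F(z)-D_0g(z)]$.

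**3.4. REMARK.** The kernel $T_\rho g$ need not stay within a bounded distance of $F$, so the smoothed problem may be unbounded below. It does have a minimizer, in the setting of Theorem 3.2, whenever $G$ has bounded level sets. Otherwise the finite convex function $G_\varepsilon$ would be nonincreasing along some ray $\{\lambda u:\lambda\ge0\}$ with $u\ne0$ [12, Section 27]. Then (3.2), with $x=\lambda u$, $x'=0$ and $r\to1$, would bound $G$ from above on that ray.

One can also keep (A) and use finitely many terms. Suppose $g$ satisfies (A) and $0<\rho<1$. Put

$$B=\frac{1+\rho}{1+\rho^N},\qquad g_N(z)=\frac{1-\rho}{B(1-\rho^N)}\sum_{j=0}^{N-1}g(B\rho^jz).$$

As in Lemma 2.1, $g_N$ is a kernel with $L(g_N)\le L(g)$, and it satisfies (A). Telescoping and $F\le g\le F+g(0)$ give

$$\kappa_\rho(g_N)\le\frac{1+\rho^N}{1-\rho^N}\cdot\frac{g(0)}{1+\rho}.$$

**3.5. EXAMPLE.** For the kernel of Example 2.2,

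$$\kappa_1(g)=m\max_{t\ge0}\Big(t-\frac{t^2}{\sqrt{1+t^2}}\Big)=m\Big(\frac{\sqrt5-1}2\Big)^{5/2}<0.301\,m.$$

So on convex problems the bound $\varepsilon m$ of [4] already improves without a change of kernel.

**3.6. EXAMPLE.** For the kernel of Example 2.3, a change is necessary. At $z=(a,0,\dots,0)$ we have

$$F(z)-D_1g(z)=\frac{a(m-1)}{e^a+m-1}.$$

Taking $a=\log m-\log\log m$ shows that $\kappa_\rho(g)\sim\log m$ for every $\rho$. By contrast, $\kappa_\rho(T_\rho g)=(\log m)/(1+\rho)$. For $\rho\ge1/4$ and large $m$, this is below the lower bound of [14] for uniform approximation.

## 4. DUAL PROBLEMS AND OPTIMAL CONSTANTS

Replacing $g$ by $\lambda g(\cdot/\lambda)$ multiplies $\kappa_\rho(g)$ by $\lambda$ and divides $L(g)$ by $\lambda$. We therefore compare kernels at equal smoothness, and set

$$K_\rho=\inf\{\kappa_\rho(g):\ g\text{ is a kernel for }F,\ L(g)\le1\}.$$

By Theorem 3.1, this is the constant described in the introduction.

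Call a function $h$ *1-strongly convex* if, for all $p,q\in\operatorname{dom}h$ and $0\le\lambda\le1$,

$$h(\lambda p+(1-\lambda)q)\le\lambda h(p)+(1-\lambda)h(q)-\tfrac12\lambda(1-\lambda)\|p-q\|_*^2 .$$

Two known facts will be needed.

**4.1. LEMMA.** *Let $h$ be a closed proper convex function on $\mathbb R^m$.*

(a) [2, Theorem 5.26] *The function $h$ is 1-strongly convex if and only if $h^*$ is finite and differentiable with $L(h^*)\le1$.*

(b) [7, Theorem XI.2.1.1], [12, Theorem 23.4] *Suppose that $\delta>0$ and $p\in\operatorname{dom}h$, or that $\delta=0$ and $p\in\operatorname{ri}\operatorname{dom}h$. Then, for every $u$,*

$$\sup\{\langle z,u\rangle:\ h^*(z)+h(p)-\langle p,z\rangle\le\delta\}=\inf_{\lambda>0}\frac{h(p+\lambda u)-h(p)+\delta}{\lambda}.$$

The error constants have a simple dual form.

**4.2. LEMMA.** *Let $g$ be a kernel, $h=g^*$ and $0\le\rho<1$. Then*

$$(1-\rho)\,\kappa_\rho(g)=\sup\{h(\rho p+(1-\rho)q)-h(p):\ p\in\operatorname{dom}h,\ q\in C\}.$$

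*In particular, $\kappa_0(g)=\sup_Ch-\inf_Ch$.*

*Proof.* The left side is $\sup_z\{g(\rho z)+(1-\rho)F(z)-g(z)\}$. Insert $g(\rho z)=\sup_p\{\langle p,\rho z\rangle-h(p)\}$ and $F(z)=\sup_q\langle q,z\rangle$, and take the supremum over $z$ first. □

We can now prove (1.1).

**4.3. THEOREM.** *For every finite sublinear $F$, every norm and every $\rho\in[0,1]$,*

$$\theta(\rho)K_0\le K_\rho\le\frac{K_0}{1+\rho}.$$

*Proof.* The upper bound follows from Lemma 2.1 and (3.6).

For the lower bound, let $g$ be a kernel with $L(g)\le1$ and $\kappa_\rho(g)<\infty$. Put $h=g^*$ and $c=\nabla g(0)$, so that $c$ minimizes $h$.

Suppose first that $\rho<1$. Fix $j\ge1$ and let $t=1-\rho^j$. For $q\in C$, apply Lemma 4.2 successively at the points $\rho^ic+(1-\rho^i)q$, $i=0,\dots,j-1$. This gives

$$0\le h((1-t)c+tq)-h(c)\le j(1-\rho)\kappa_\rho(g).$$

Define $\tilde h(q)=t^{-2}h((1-t)c+tq)$ on $C$, and $\tilde h=+\infty$ elsewhere. This function is closed and 1-strongly convex, and its domain is $C$. By Lemma 4.1(a), $\tilde h^*$ is a kernel with $L(\tilde h^*)\le1$. Lemma 4.2 yields

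$$K_0\le\kappa_0(\tilde h^*)\le\frac{j(1-\rho)}{(1-\rho^j)^2}\,\kappa_\rho(g).\tag{4.1}$$

Optimizing over $j$ and $g$ proves the claim for $\rho<1$.

For $\rho=1$, we have $\langle\nabla g(sz),z\rangle\ge F(z)-\kappa_1(g)/s$ for all $s>0$. Integration over $s\in[r,1]$, where $0<r<1$, gives

$$(1-r)\kappa_r(g)\le\kappa_1(g)\log(1/r).$$

By (4.1) with $j=1$, the left side is at least $(1-r)^2K_0$. Hence $\kappa_1(g)\ge\theta(1)K_0$. □

The logarithmic estimate in the last step parallels the growth estimate for self-concordant barriers in [10, Section 2.3]. The number $\theta(1)$ also occurs in [14], there in the lower bound on $K_0$ for the max function.

The upper factor is attained by every $F$ in the Euclidean norm. In that norm, (3.5) is also optimal at each fixed tolerance. The value of $K_0$ below is due to [13].

**4.4. THEOREM.** *Let the norm be Euclidean, let $R>0$ be the radius of the smallest ball containing $C$, and put $\omega=R^2/2$. Then*

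$$K_\rho=\frac{\omega}{1+\rho}\qquad(0\le\rho\le1).$$

*Moreover, fix $\varepsilon>0$ and $0\le\delta\le\varepsilon\omega$. The minimum, over kernels with $L(g)\le1$, of the worst error of a $\delta$-minimizer on convex problems is exactly $\frac12(\sqrt{\varepsilon\omega}+\sqrt\delta)^2$.*

*Proof.* Let $c_0$ be the centre of the ball. The conjugate of $\frac12\|\cdot-c_0\|^2$ restricted to $C$ is a kernel with $L\le1$ and $\kappa_0\le\omega$. Both upper bounds follow from Theorem 3.2 and (3.6), with $\rho=0$ when $\delta=\varepsilon\omega$.

For the lower bounds we may rescale so that $\varepsilon=1$. Let $g$ be any kernel with $L(g)\le1$, and put $h=g^*$ and $c=\nabla g(0)$. Take $q\in\operatorname{ri}C=\operatorname{ri}\operatorname{dom}h$ and let $\Gamma=\frac12\|q-c\|^2$. The supremum of $\Gamma$ over such $q$ is at least $\omega$.

The function $t\mapsto h(c+t(q-c))-\Gamma t^2$ is convex. Its right derivative at $0$ is nonnegative, since $c$ minimizes $h$. It is therefore nondecreasing on $[0,\infty)$. Put

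$$s=\tfrac12\big(1-\sqrt{\delta/\omega}\big),\qquad p=c+s(q-c).$$

For every $\lambda>0$ we obtain

$$\frac{h(p+\lambda(q-p))-h(p)+\delta}{\lambda}\ge2\Gamma s(1-s)+\lambda\Gamma(1-s)^2+\frac\delta\lambda\ge2(1-s)\big(\Gamma s+\sqrt{\Gamma\delta}\big).$$

Lemma 4.1(b) applies, because $p\in\operatorname{dom}h$, and $p\in\operatorname{ri}\operatorname{dom}h$ when $\delta=0$. Hence the supremum of $\langle z,q-p\rangle$, over all $z$ with $g(z)+h(p)-\langle p,z\rangle\le\delta$, is at least the last expression.

For such a $z$, consider problem (3.3). Its smoothed objective is bounded below by $-h(p)$, so $x=1$ is a $\delta$-minimizer. The error at this point is $F(z)-\langle p,z\rangle\ge\langle z,q-p\rangle$. Taking the supremum over $z$ and $q$, the worst error is at least

$$2(1-s)\big(\omega s+\sqrt{\omega\delta}\big)=\tfrac12\big(\sqrt\omega+\sqrt\delta\big)^2.$$

Finally, take $\delta=\omega(1-\rho)^2/(1+\rho)^2$ and compare with (3.1). This gives

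$$\kappa_\rho(g)\ge\frac{2\omega}{(1+\rho)^2}-\frac{\omega(1-\rho)}{(1+\rho)^2}=\frac\omega{1+\rho}.\qquad\square$$

It remains to show that the lower factor is sharp. For this we need kernels which do better than every $T_\rho g$.

Let $k\ge1$ be an integer and $d=k^3$. Index the $m=2^d-1$ coordinates by the words $v$ of length less than $d$ over $\{+1,-1\}$. For $\sigma\in\{+1,-1\}^d$, write $\sigma|i$ for its prefix of length $i$. Define $q^\sigma\in\mathbb R^m$ and $F$ by

$$\langle q^\sigma,z\rangle=\sum_{i=0}^{d-1}\sigma_{i+1}z_{\sigma|i},\qquad F(z)=\max_\sigma\langle q^\sigma,z\rangle.\tag{4.2}$$

Thus $C$ is the convex hull of the $q^\sigma$. These vectors encode a mistake tree in the sense of Littlestone [8]. Step 1 below is the usual martingale argument for uniform convexity (cf. Pisier [11]).

**4.5. THEOREM.** *For the function (4.2), the $\ell_1$-norm and $0<\rho<1$,*

$$\frac{K_\rho}{K_0}\le\Big(1+\frac1k\Big)\Big(\theta(\rho)+\frac{26}{k(1-\rho)}\Big).$$

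*Consequently $K_\rho/K_0\to\theta(\rho)$ as $k\to\infty$, for every $\rho\in[0,1]$.*

*Proof.* Strong convexity now refers to the $\ell_\infty$-norm.

*Step 1: $K_0\ge d/2$.* Let $h$ be finite and 1-strongly convex on $C$. For a word $v$, let $q^v$ be the average of the $q^\sigma$ over all $\sigma$ extending $v$. Write $v\pm$ for the two one-letter extensions of $v$, and $e_v$ for the coordinate vector. Then $q^{v\pm}=q^v\pm e_v$, so

$$\tfrac12\big(h(q^{v+})+h(q^{v-})\big)\ge h(q^v)+\tfrac12 .$$

Choosing the larger value at each level, we reach a $\sigma$ with $h(q^\sigma)\ge h(q^\emptyset)+d/2$. Lemmas 4.1(a) and 4.2 give $K_0\ge d/2$.

*Step 2: two auxiliary functions.* Put $\tau=1-\rho$ and

$$\alpha=\frac{\tau\theta(\rho)}2=\max_{j\ge1}\frac{(1-\rho^j)^2}{2j}.$$

On $[0,1]$ define

$$\varphi(t)=\sup_{j=0,1,2,\dots}\Big\{\tfrac12\big(1-\rho^j(1-t)\big)^2-j\alpha\Big\}.$$

This function is convex and 1-Lipschitz. The term $j=0$ gives $\varphi(t)\ge t^2/2$, and the choice of $\alpha$ gives $\varphi(0)=0$. Since $1-(\rho t+\tau)=\rho(1-t)$, a shift of the index shows that

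$$\varphi(\rho t+\tau)\le\varphi(t)+\alpha.\tag{4.3}$$

Let $\eta(u)=u^2/2-3u$, so that $\eta(0)=0$ and $-3\le\eta'\le-1$ on $[0,2]$. On the triangle $|s|\le t\le1$ define

$$\Psi(s,t)=\max\big\{s^2/2,\ \ \varphi(t)+\eta(t-s),\ \ \varphi(t)+\eta(t+s)\big\}.$$

It has the following properties.

(i) $\Psi$ is convex and nonnegative, and $\Psi(0,0)=0$. Hence $\Psi(\rho s,\rho t)\le\Psi(s,t)$.

(ii) $\Psi$ is nonincreasing in $t$, because $\varphi$ is 1-Lipschitz and $\eta'\le-1$.

(iii) $\Psi$ is even and 3-Lipschitz in $s$, and $\Psi(t,t)=\varphi(t)$. Hence $|\Psi(s,t)-\varphi(t)|\le3(t-s)$.

(iv) The function $\Psi(s,t)+\frac k2t^2-\frac{k}{2(k+1)}s^2$ is convex. It suffices to check this for each entry of the maximum. For the first it is clear. For the other two it follows from

$$(t\mp s)^2+kt^2-\frac k{k+1}s^2=\frac{((k+1)t\mp s)^2}{k+1}.$$

*Step 3: the kernel.* For words of length at most $d$, define affine functions of $y\in\mathbb R^m$ by

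$$\mu_\emptyset=1,\qquad\mu_{v\pm}=(\mu_v\pm y_v)/2.$$

By induction, $\mu_v(q^\sigma)$ equals $1$ if $v$ is a prefix of $\sigma$, and $0$ otherwise. On $C$, therefore, the $\mu_v$ lie in $[0,1]$, do not increase when $v$ is extended, and satisfy $|y_v|\le\mu_v$.

Cut the tree into $k$ layers of height $b=k^2$. Let $W$ be the set of words of lengths $0,b,\dots,(k-1)b$, and let $w(v)$ be the longest prefix of $v$ in $W$. For $y\in C$ put

$$h(y)=\sum_v\Psi\big(y_v,\mu_{w(v)}(y)\big)+\frac k2\sum_{w\in W}\mu_w(y)^2,$$

and let $h=+\infty$ outside $C$.

Every summand is continuous and convex on $C$. By (iv), $h(y)-\frac k{2(k+1)}y_v^2$ is convex for each single $v$. Given two points of $C$, apply this to a coordinate $v$ in which they differ most. It follows that $(1+1/k)h$ is 1-strongly convex. Its conjugate $g$ is thus a kernel with $L(g)\le1$.

*Step 4: the error constant.* We claim that

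$$h(\rho p+\tau q)-h(p)\le d\alpha+13k^2\qquad(p,q\in C).\tag{4.4}$$

By convexity in $q$ we may assume $q=q^\sigma$. Let $p'=\rho p+\tau q^\sigma$. Then $\mu_w(p')=\rho\mu_w(p)+\tau$ if $w$ is a prefix of $\sigma$, and $\mu_w(p')=\rho\mu_w(p)$ otherwise. We compare $h(p')$ with $h(p)$ term by term.

In the second sum, only the $k$ terms belonging to prefixes of $\sigma$ can increase. Their total increase is at most $k^2/2$.

In the first sum, suppose that $v$ is not a prefix of $\sigma$. Then $p'_v=\rho p_v$ and $\mu_{w(v)}(p')\ge\rho\mu_{w(v)}(p)$. By (ii) and (i), the term of $v$ does not increase.

Now let $v=\sigma|i$ with $lb\le i<(l+1)b$. Write $t_l=\mu_{\sigma|lb}(p)$ for $0\le l\le k$, and $s=\sigma_{i+1}p_v$. Then

$$t_l\ge s=2\mu_{\sigma|(i+1)}(p)-\mu_{\sigma|i}(p)\ge2t_{l+1}-t_l.$$

By (iii) and (4.3), the term of $v$ changes by

$$\Psi(\rho s+\tau,\rho t_l+\tau)-\Psi(s,t_l)\le\alpha+6(t_l-s)\le\alpha+12(t_l-t_{l+1}).$$

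Each layer contains $b$ such words, and $\sum_l(t_l-t_{l+1})\le1$. These terms therefore contribute at most $d\alpha+12k^2$. This proves (4.4).

*Step 5: conclusion.* By Lemma 4.2 and (4.4),

$$K_\rho\le\kappa_\rho(g)\le\Big(1+\frac1k\Big)\frac{d\alpha+13k^2}{\tau}.$$

Dividing by $K_0\ge k^3/2$ gives the stated inequality. Together with Theorem 4.3, it gives the limit for $0<\rho<1$. The case $\rho=0$ is trivial.

For $\rho=1$, use $K_1\le K_r$ for $0<r<1$. Since $(1-r^j)^2\le\theta(1)\,j\log(1/r)$, we obtain

$$\limsup_{k\to\infty}\frac{K_1}{K_0}\le\theta(r)\le\theta(1)\,\frac{\log(1/r)}{1-r}.$$

Let $r\to1$ and apply Theorem 4.3 once more. □

**4.6. REMARK.** The same constants control the dual problems of [4, Section 4]. Their objectives are $H(y)=\inf_x\ell(x,y)$ and $H_\varepsilon=H-\varepsilon g^*$. Let $\rho<1$, and let $H_\varepsilon(y)$ be finite. The definition of $\kappa_\rho$ and Fenchel's inequality give

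$$G_\varepsilon(x)\ge\rho\,\ell(x,y)-\varepsilon g^*(y)+(1-\rho)\big(G(x)-\varepsilon\kappa_\rho(g)\big).$$

Since $\ell(x,y)\ge H(y)$, it follows that

$$G(x)-H(y)\le\varepsilon\kappa_\rho(g)+\frac{G_\varepsilon(x)-H_\varepsilon(y)}{1-\rho}.$$

This comparison of duality gaps needs no convexity of the data.

**4.7. REMARK.** The gain in Theorem 3.2 is a gain in accuracy at a given level of smoothness. It does not lower the usual worst-case iteration estimate, and Theorem 4.3 shows that no inequality of the form (3.1) can. Indeed, suppose that a fixed amount of work guarantees $\delta=M/\varepsilon$ when $L(g)\le1$. The minimum over $\varepsilon$ of the right side of (3.1) is then $2\sqrt{M\kappa_\rho(g)/(1-\rho)}$. This is at least $2\sqrt{MK_0}$, because $\theta(\rho)\ge1-\rho$. The conclusion also covers kernels at infinite uniform distance from $F$.

**4.8. EXAMPLE.** For $F(z)=\sum_i|z_i|$ and the Euclidean norm, $R=\sqrt m$. Theorem 4.4 gives $K_\rho=m/(2(1+\rho))$. For exact minimizers of convex problems, the optimal bound is thus $\varepsilon m/4$. At the same smoothness, [4] gives $\varepsilon m$, and optimal uniform approximation [13] gives $\varepsilon m/2$.

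**4.9. EXAMPLE.** Let $F(z)=\max_iz_i$, with the $\ell_\infty$-norm. Here $\kappa_1(g)$ is the additive error of the soft-max map $\nabla g$, whose optimal order $\log m$ was found by Epasto et al. [5]. We check that, for $0<\rho<1$, the kernel $T_\rho g$ of Example 2.3 is asymptotically optimal.

Let $g$ now be any kernel with $L(g)\le1$. For a vector $\xi$ of independent random signs, $\mathbb E\,g(z+s\xi)\le g(z)+s^2/2$. Iterate this $N$ times with step $s/\sqrt N$. Since $g$ is Lipschitz, the central limit theorem gives the same inequality for a standard Gaussian vector $\gamma$ in place of $\xi$.

If $\gamma'$ is an independent copy of $\gamma$, then $\rho\gamma+\sqrt{1-\rho^2}\,\gamma'$ has the law of $\gamma$. Therefore $\mathbb E\,D_\rho g(s\gamma)\le(1+\rho)s^2/2$, and

$$\kappa_\rho(g)\ge\sup_{s>0}\Big\{s\,\mathbb E\max_i\gamma_i-\frac{(1+\rho)s^2}2\Big\}=\frac{(\mathbb E\max_i\gamma_i)^2}{2(1+\rho)}.$$

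Since $\mathbb E\max_i\gamma_i\sim\sqrt{2\log m}$, we conclude that $K_\rho\sim(\log m)/(1+\rho)$ as $m\to\infty$.
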